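\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\KL}{D_{KL}}

\title{Convergence of Agents Re-trained by Goal-Conditioning:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to improve an agent is to re-train it on its own successful episodes. Douglas, Karwowski, Bae, Draguns and Krakovna state that in a finite-horizon Markov Decision Process with a binary reward, repeating this step from any full-support policy gives convergence, in KL divergence, to an optimal policy. We give a short, self-contained proof. It uses Bayes' rule and one inequality: \emph{an average of numbers in $[0,1]$ is at least their product}. These show that a certain infinite product is positive, which yields both the existence of the limiting policy and its optimality. The proof needs no policy improvement lemma, no rate of convergence and no separate treatment of ties. It allows stochastic transitions, multiple optimal actions and zero success probabilities.
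\end{abstract}

\section{Introduction}

A model that predicts actions can be made to pursue a goal by conditioning its predictions on success. \citet{douglas2024} observed that the resulting agent may be too cautious, because it evaluates each move as though the policy behind the training data would play the rest of the game. They named this \emph{predictor-policy incoherence}. Their main result (Theorem~3.6 there) is that the problem disappears under repeated conditioning: the policies converge to an optimal one.

The theorem makes two claims. One is that the probability of success tends to its maximum. The other is that the policies themselves have a limit. The second is the more delicate. When several actions are optimal, probability keeps moving between them as later decisions improve, and one has to show that this movement settles down.

We obtain both claims from a single quantity. At a given state, record the fraction of the best possible success probability that is achieved in each round of re-training, and multiply these fractions over all rounds. If the product is positive, then its factors tend to one, which is the first claim. The same product is the normalising constant of the accumulated Bayesian updates, and the unnormalised weights only decrease, so its positivity gives the second claim too. Positivity passes from each time step to the previous one by a one-line estimate.

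\subsection{Contributions}

\begin{itemize}
\item We prove the theorem of \citet{douglas2024} under its original hypotheses (Theorem~\ref{thm:main}). The whole argument is in Appendix~\ref{app:proof} and uses no outside result.
\item We identify the limiting policy (Equation~\eqref{eq:limit}). This corrects the formula that serves as the induction hypothesis of the original proof (Example~\ref{ex:doors}).
\item As a by-product, we bound the total incoherence and the total loss of return over all rounds (Corollary~\ref{cor:sum}).
\end{itemize}

\section{Related Work}

\subsection{Incoherence of goal-conditioned agents}

\citet[Appendix A]{douglas2024} solve the one-step problem in closed form and then use induction on the horizon, with separate limit arguments for suboptimal actions and for tied optimal actions. The argument for ties asserts that optimal actions retain their initial odds in the limit, which can fail when there are two steps. \citet{karwowski2025} restate the theorem, refer to that appendix for a direct proof, and show that under deterministic dynamics re-training amounts to lowering a temperature. We keep the idea of induction on the horizon, but with a different hypothesis: that one number per state is positive.

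\subsection{Reward-weighted regression}

The same update arises from expectation-maximisation \citep{dayan1997} and is known as reward-weighted regression \citep{peters2007}. \citet{strupl2022} prove that it reaches the optimal values in discounted problems with positive rewards. They show that the values increase, use a product formula for the odds of two actions to show that the policies concentrate on maximisers of the limiting action values, and identify the limit through the Bellman equation. They also obtain a geometric rate in the finite case. Their notion of policy convergence deliberately permits oscillation among optimal actions, which the theorem considered here must exclude.

\subsection{Success conditioning}

\citet{russo2026} analyses one step of the update as a policy improvement operator. The closest work to ours is that of \citet{brun2026}, whose Theorem~1 gives convergence of the values for a broad class of finite MDPs. Its proof combines monotonic improvement, an $\varepsilon$-estimate on a product of value ratios, a passage through geometric and Ces\`aro means, and uniqueness for the Bellman equation.

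Our identity~\eqref{eq:telescope} is their closed form for the iterates, rescaled. For one-step problems, they also bound the product we use by the initial probability of the optimal actions (in the proof of their Theorem~2); this is the base case of our induction. What we add is inequality~\eqref{eq:key}, which carries such a bound through stochastic transitions, and the observation that the bound alone implies the whole theorem.

\subsection{Convergence of policies in mirror descent}

For a different update, policy mirror descent, \citet[Lemma 3.1]{li2026} show that the policies converge if the value errors are summable. They verify summability by a local analysis that begins once the errors are small compared with the gap between optimal and suboptimal actions. Positivity of our product is a multiplicative form of their condition. We establish it directly, without first knowing that the values converge.

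\section{Characterising the Limit of Re-training}

We first look at a game in which the limit can be computed by hand, and then give the general statement.

\subsection{Ties between optimal actions}

\begin{example}[Two doors game]\label{ex:doors}
An agent opens the left or the right door, and then presses one of two buttons. Behind the left door, both buttons win. Behind the right door, one button always wins and the other wins with probability $\frac12$. Both doors are therefore optimal. We start from uniformly random play.

Each round of conditioning multiplies the probability of an action by its current chance of winning, and then normalises. After $k$ rounds, the odds of the two buttons behind the right door are $1:2^{-k}$, so that door wins with probability $(1+2^{-k-1})/(1+2^{-k})$. Hence after $n$ rounds
\[
\frac{\pi_n(\text{right})}{\pi_n(\text{left})}
=\prod_{k<n}\frac{1+2^{-k-1}}{1+2^{-k}}
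=\frac{1+2^{-n}}{2}\longrightarrow\frac12 .
\]
The limiting policy opens the left door with probability $\frac23$. The right door is permanently penalised for the mistakes made behind it, but the product of the penalties is positive.
\end{example}

The example bears on two points in Appendix~A of \citet{douglas2024}. First, the formula for the limit given there would assign probability $\frac12$ to each door. Second, that appendix restates the theorem with the arguments of $\KL$ exchanged. The exchanged statement is false: in this game every $\pi_k$ has full support and no optimal policy does, so $\KL(\pi_k\|\pi^*)=\infty$. We prove the theorem as stated in their main text.

\subsection{Iterated goal-conditioning}

Consider a Markov Decision Process (MDP) with finite state and action sets $S$ and $A$, horizon $T$, initial state $s_1$ and transition kernel $\tau(s'|a,s)$. A reward $R\in\{0,1\}$ is drawn at the end, and equals $1$ with probability $r(s_T,a_T)$. A policy specifies a distribution $\pi(a_t|s_t)$ for each time and state. To lighten notation we count the time as part of the state, so that every $s\in S$ belongs to one time step.

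\begin{definition}
The \emph{values} of a policy $\pi$ are its probabilities of success from a state, and from a state and action:
\[
V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a),\qquad
Q^\pi(s,a)=
\begin{cases}
r(s,a)&\text{at time }T,\\
\sum_{s'}\tau(s'|a,s)V^\pi(s')&\text{before time }T.
\end{cases}
\]
Its \emph{return} is $J(\pi)=V^\pi(s_1)$, and it is \emph{optimal} if it maximises $J$.
\end{definition}

Define $V^*$ and $Q^*$ by the same recursion, but with $V^*(s)=\max_aQ^*(s,a)$. An average is at most a maximum, so working backwards from time $T$ gives, for every policy,
\begin{equation}\label{eq:bounds}
0\le V^\pi(s)\le V^*(s),\qquad 0\le Q^\pi(s,a)\le Q^*(s,a)\le V^*(s).
\end{equation}
In particular, a policy with $V^\pi=V^*$ is optimal.

\begin{definition}
The \emph{goal-conditioning operator} $\G$ replaces a policy by its posterior given success. By Bayes' rule,
\[
\G(\pi)(a|s)=p_\pi(a|s,R=1)=\frac{\pi(a|s)Q^\pi(s,a)}{V^\pi(s)}.
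\]
We use the last expression whenever $V^\pi(s)>0$, and leave $\pi(\cdot|s)$ unchanged otherwise.
\end{definition}

This fixes a convention for conditioning on null events; Appendix~\ref{app:null} checks that the choice is immaterial. For all $s$ and $a$ we have
\begin{equation}\label{eq:bayes}
\G(\pi)(a|s)\,V^\pi(s)=\pi(a|s)\,Q^\pi(s,a),
\end{equation}
since both sides vanish when $V^\pi(s)=0$.

\begin{definition}
For policies $\sigma$ and $\pi$, write $\KL(\sigma\|\pi)=\sum_s\KL\bigl(\sigma(\cdot|s)\,\|\,\pi(\cdot|s)\bigr)$. The \emph{incoherence} of $\pi$ is $\kappa(\pi)=\KL(\G(\pi)\|\pi)$.
\end{definition}

\begin{theorem}[{\citealp[Theorem 3.6]{douglas2024}}]\label{thm:main}
Suppose that $\pi_0(a|s)>0$ for all $s$ and $a$, and let $\pi_{k+1}=\G(\pi_k)$. Then $\KL(\pi^*\|\pi_k)\to0$ for some optimal policy $\pi^*$.
\end{theorem}

Appendix~\ref{app:proof} proves this by showing that $\prod_k V^{\pi_k}(s)/V^*(s)$ is positive whenever $V^*(s)$ is. An explicit lower bound on the same product gives the following, proved in Appendix~\ref{app:cor}.

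\begin{corollary}\label{cor:sum}
In the setting of Theorem~\ref{thm:main}, let $\varepsilon=\min_{s,a}\pi_0(a|s)$. Then
\[
\sum_{k\ge0}\kappa(\pi_k)\le|S|\,T\log\frac1\varepsilon
\qquad\text{and, if }J(\pi^*)>0,\qquad
\sum_{k\ge0}\log\frac{J(\pi^*)}{J(\pi_k)}\le T\log\frac1\varepsilon .
\]
\end{corollary}

In particular $\kappa(\pi_k)\to0$, which is Corollary~3.7 of \citet{douglas2024}.

\section{Discussion}

The arguments of \citet{strupl2022} and \citet{brun2026} first show that the values increase, then study the unknown limit, and finally identify it with $V^*$. At that point convergence of the policies still requires a further argument, for instance by summing a geometric rate. Dividing by $V^*$ from the outset removes all of these stages. Every factor then lies in $[0,1]$, so every product converges automatically. It only remains to check that the denominator is not zero, and one optimal action per state is enough for that. No two actions are ever compared, which is why ties need no attention.

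\subsection{Limitations and future work}

Like the theorem itself, our proof concerns exact updates of tabular, time-dependent policies over a finite horizon. The induction needs a last time step, so it does not replace the infinite-horizon results cited above. It would be useful to know whether the product can be controlled as simply when states can recur, or when each update is estimated from finitely many episodes.

\appendix

\section{Policy convergence proof}\label{app:proof}

\begin{theorem}[Theorem~\ref{thm:main}, with optimality at every state]
If $\pi_0$ has full support, then the policies $\pi_k=\G^k(\pi_0)$ converge to a policy $\pi^*$ with $V^{\pi^*}=V^*$, and $\KL(\pi^*\|\pi_k)\to0$.
\end{theorem}

\begin{proof}
Call a state $s$ \emph{live} if $V^*(s)>0$. At any other state, every policy has value $0$ and $\pi_k(\cdot|s)$ never changes. For live $s$, put
\[
v_k(s)=\frac{V^{\pi_k}(s)}{V^*(s)},\qquad
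q_k(s,a)=\frac{Q^{\pi_k}(s,a)}{V^*(s)},\qquad
Z(s)=\prod_{k\ge0}v_k(s).
\]
By~\eqref{eq:bounds}, $v_k$ and $q_k$ lie in $[0,1]$, so their partial products are non-increasing and have limits, possibly zero. Applying~\eqref{eq:bayes} $n$ times gives
\begin{equation}\label{eq:telescope}
\pi_n(a|s)\prod_{k<n}v_k(s)=\pi_0(a|s)\prod_{k<n}q_k(s,a).
\end{equation}

We show that $Z(s)>0$ for every live $s$, by induction backwards in time. Choose $a^*$ with $Q^*(s,a^*)=V^*(s)$, and let $L$ be the set of live states at the next time step (empty at time $T$). Then
\begin{equation}\label{eq:key}
q_k(s,a^*)\ \ge\ \prod_{s'\in L}v_k(s').
\end{equation}
Indeed, at time $T$ both sides equal $1$. Before time $T$,
\begin{equation}\label{eq:average}
q_k(s,a^*)=\sum_{s'\in L}w(s')\,v_k(s'),
\qquad\text{where }w(s')=\frac{\tau(s'|a^*,s)V^*(s')}{Q^*(s,a^*)}.
\end{equation}
The weights $w(s')$ sum to $1$, and an average of numbers in $[0,1]$ is at least their product. Now substitute~\eqref{eq:key} into~\eqref{eq:telescope}, use $\pi_n(a^*|s)\le1$, and let $n\to\infty$. By full support and the induction hypothesis,
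\[
Z(s)\ \ge\ \pi_0(a^*|s)\prod_{s'\in L}Z(s')\ >\ 0 .
\]

We may therefore divide in~\eqref{eq:telescope} and pass to the limit. For every live $s$ and every $a$,
\begin{equation}\label{eq:limit}
\pi_n(a|s)\ \longrightarrow\ \pi^*(a|s):=\frac{\pi_0(a|s)}{Z(s)}\prod_{k\ge0}q_k(s,a).
\end{equation}
Thus $\pi_n$ converges at every state, and its limit $\pi^*$ is a policy because $A$ is finite. Also $v_n(s)\to1$, as it is the ratio of two consecutive partial products of $Z(s)>0$. Since $V^\pi$ is a polynomial in the entries of $\pi$, we get $V^{\pi^*}=\lim_nV^{\pi_n}=V^*$. Finally, $\KL(\pi^*\|\pi_n)$ is a finite sum of terms $\pi^*(a|s)\log\bigl(\pi^*(a|s)/\pi_n(a|s)\bigr)$ with $\pi^*(a|s)>0$, and each of them tends to $0$.
\end{proof}

\section{Total incoherence proof}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:sum}]
Applying the weighted inequality of arithmetic and geometric means to~\eqref{eq:average} sharpens~\eqref{eq:key} to $q_k(s,a^*)\ge\prod_{s'\in L}v_k(s')^{w(s')}$. The same substitution then gives $Z(s)\ge\varepsilon\prod_{s'\in L}Z(s')^{w(s')}$, with an empty product at time $T$. By backward induction, $Z(s)\ge\varepsilon^{T-t+1}$ for live $s$ at time $t$. Hence
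\begin{equation}\label{eq:sum}
\sum_{k\ge0}\log\frac1{v_k(s)}\le T\log\frac1\varepsilon .
\end{equation}
Taking $s=s_1$ proves the bound on returns.

At a live state, whenever $\pi_{k+1}(a|s)>0$ we have $\pi_{k+1}(a|s)/\pi_k(a|s)=q_k(s,a)/v_k(s)\le1/v_k(s)$. So a live state contributes at most $\log(1/v_k(s))$ to $\kappa(\pi_k)$, and other states contribute nothing. Summing~\eqref{eq:sum} over the live states proves the bound on incoherence.
\end{proof}

The bound on returns can hold with equality. If the state records all past actions, exactly one action sequence is rewarded, and $\pi_0$ is uniform, then $J(\pi_0)=|A|^{-T}J(\pi^*)$ and $\pi_k$ is optimal for every $k\ge1$.

\section{Conditioning on null events}\label{app:null}

\citet{douglas2024} do not specify $p_\pi(a|s,R=1)$ when visiting $s$ and succeeding has probability zero. We check that any convention gives the same iterates wherever their definition applies.

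Call a trajectory \emph{winning} if, under $\pi_0$, it occurs together with $R=1$ with positive probability. Let $W$ be the set of states on winning trajectories. Since $\pi_0$ has full support, the conditioning event at a state outside $W$ is null under every policy.

If a winning trajectory has positive probability under $\pi_k$, then each of its actions has positive posterior probability, so it also has positive probability under $\pi_{k+1}$. On $W$, therefore, the conditional probability is defined in every round and satisfies~\eqref{eq:bayes}. Any possible successor of a state in $W$ either lies in $W$ or has $V^*=0$, so the values on $W$ depend only on the policy on $W$. By induction on $k$, the iterates on $W$ do not depend on the convention. The return of any policy is also determined by its restriction to $W$, since either $s_1\in W$ or all returns are zero.

\end{document}
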